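# A Conditioning Proof of the Extreme Value Limit for Two-Sample Tests of High Dimensional Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the main theorem of Cai, Liu and Xia (2014), which identifies the limiting null distribution of three maximum type statistics for comparing two Gaussian mean vectors. The standardized vector is written as white noise plus an independent remainder. Given the remainder, its coordinates are independent, and the theorem reduces to one variance calculation. The proof uses only the univariate and bivariate normal densities and Taylor's theorem. A separate short argument covers singular correlation matrices.

**Keywords:** Conditional independence, extreme value distribution, Gaussian maxima, limiting null distribution, second moment method.

## 1 Introduction

Consider independent samples $X_1,\dots,X_{n_1}$ from $N_p(\mu_1,\Sigma)$ and $Y_1,\dots,Y_{n_2}$ from $N_p(\mu_2,\Sigma)$, and the hypotheses
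$$H_0:\mu_1=\mu_2\qquad\text{versus}\qquad H_1:\mu_1\ne\mu_2 .$$
When $p$ is large and the means can differ in only a few coordinates, it is natural to test with a maximum over coordinates. Cai, Liu and Xia (2014), abbreviated CLX below, proposed taking this maximum after multiplying the data by $\Omega=\Sigma^{-1}$. Their critical values come from their Theorem 1, according to which this statistic and two of its competitors have a type I extreme value limit under $H_0$. The difficulty is that the coordinates are dependent and have no ordering along which the dependence decays.

Three methods are standard for limits of this kind. The first is inclusion–exclusion. CLX estimate joint exceedance probabilities of every order, after classifying sets of indices by their pattern of correlations. Feng, Jiang, Li and Liu (2024) and Shi (2026) use this method under weaker conditions. The second is the normal comparison inequality, which goes back to Slepian (1962) and Berman (1964) and is proved by interpolating between two $p$-dimensional Gaussian laws. See Leadbetter, Lindgren and Rootzén (1983). It gives the shortest earlier route to the theorem that we know. The third is the Stein–Chen method, which Holst and Janson (1990) applied to Gaussian exceedances through a coupling. In each case the main work is to show that many dependent events behave jointly as if they were independent.

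The purpose of this paper is to show that this work can be avoided. The lower bound on the eigenvalues, which is already a hypothesis of the theorem, makes the exceedances exactly independent after a single conditioning. It remains only to check that their conditional probabilities are small and have a nearly constant sum, and both facts follow from one bivariate estimate.

The devices we use have precedents. Conditioning on a common factor is classical for equally correlated variables (Berman, 1962). Splitting a multiple of the identity off a covariance matrix is used for smoothing in high dimensional central limit theorems (Lopes, 2022; Chernozhukov, Chetverikov and Koike, 2023), and a related splitting produces a conditional product measure in Bauerschmidt and Bodineau (2019). Hartigan (2014) used eigenvalue bounds and independent regression residuals to bound a Gaussian maximum from below. Our contribution is the proof of the exact limit by combining the splitting with a variance calculation, which we have not seen elsewhere.

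Section 2 defines the statistics and explains the idea. The theorem is stated in Section 3 and extended in Section 4. Section 5 compares the argument with earlier ones, and Section 6 contains the proofs. The whole proof of the main theorem is in Sections 6.1 and 6.2.

## 2 Methodology

We first fix notation. For $z\in\mathbb R^p$, let $|z|_\infty=\max_i|z_i|$. The extreme eigenvalues of a symmetric matrix $R=(r_{i,j})$ are $\lambda_{\min}(R)$ and $\lambda_{\max}(R)$, and $\operatorname{tr}(R^2)=\sum_{i,j}r_{i,j}^2$. The standard normal density is $\phi$. For jointly normal $U,V$ with means zero, variances one and correlation $\rho$, put
$$\psi_u(\rho)=P(|U|>u,\ |V|>u).$$

### 2.1 Oracle Procedures

Let $\Sigma$ be known and positive definite, let $\bar X$ and $\bar Y$ be the sample means, and put $n=n_1n_2/(n_1+n_2)$. For an invertible matrix $A$, write $B=(b_{i,j})=A\Sigma A^T$ and
$$M_A=n\max_{1\le i\le p}\frac{\{A(\bar X-\bar Y)\}_i^2}{b_{i,i}}.$$
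The statistics of CLX are $M_\Omega$, $M_{\Omega^{1/2}}$ and $M_I$, for which $B$ equals $\Omega$, $I$ and $\Sigma$ respectively. Under $H_0$ we have $\sqrt n(\bar X-\bar Y)\sim N(0,\Sigma)$. Hence, for all sample sizes,
$$M_A=|Z|_\infty^2,\qquad Z\sim N(0,R),\qquad R=D^{-1/2}BD^{-1/2},\tag{1}$$
where $D$ is the diagonal part of $B$.

### 2.2 The Conditioning Argument

If $\lambda_{\min}(R)\ge 1-s>0$, then $Z$ can be realized as $W+\sqrt{1-s}\,\xi$, where $\xi\sim N(0,I)$ is independent of the Gaussian vector $W$. With $q_i=P(|Z_i|>u\mid W)$, this gives the identity
$$P(|Z|_\infty\le u)=E\prod_{i=1}^p(1-q_i).$$
At the relevant levels $u$, the number of exceedances has variance of order one. Its conditional mean $\sum_iq_i$, however, has variance tending to zero, because averaging over $\xi$ replaces each indicator by a variable with the same mean and a much smaller second moment. The product is therefore close to the constant $\exp(-\sum_iEq_i)$. Section 6.2 makes this precise.

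## 3 Theoretical Analysis

We use one condition from CLX.

**(C1)** There is a constant $C_0$, not depending on $p$, such that all eigenvalues of $\Sigma$ lie in $[C_0^{-1},C_0]$.

**Theorem 1** (Cai, Liu and Xia, 2014). *Suppose that one of the following holds:*

*(i) $A=\Omega$ and (C1) is satisfied;*

*(ii) $A=\Omega^{1/2}$;*

*(iii) $A=I$ and (C1) is satisfied.*

*Then, for arbitrary sample sizes and every $x\in\mathbb R$,*
$$P_{H_0}\big(M_A-2\log p+\log\log p\le x\big)\to\exp\Big(-\frac1{\sqrt\pi}e^{-x/2}\Big)\qquad\text{as }p\to\infty .$$

It follows that rejecting $H_0$ when $M_A\ge 2\log p-\log\log p-\log\pi-2\log\log(1-\alpha)^{-1}$ gives a test of asymptotic level $\alpha$.

**Remark 1.** In (i) and (iii), CLX also assume that the off-diagonal entries of the matrix $R$ in (1) are bounded away from $\pm1$. These are their conditions (C3) and (C2). Both follow from (C1), since the proof below shows that $|r_{i,j}|\le1-C_0^{-2}$ for $i\ne j$.

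## 4 Extension to Singular Correlation Matrices

CLX deduce Theorem 1 from their Lemma 6, which places no lower bound on the eigenvalues. That generality is not needed for Theorem 1, but the present method also reaches it.

**Theorem 2.** *Let $Z\sim N(0,R)$, where $R$ is a possibly singular $p\times p$ correlation matrix. Suppose that $\max_{i\ne j}|r_{i,j}|\le r<1$ and $\operatorname{tr}(R^2)\le Kp$, with $r$ and $K$ not depending on $p$. Then, for every $x\in\mathbb R$, as $p\to\infty$,*
$$P\Big(\max_iZ_i^2\le2\log p-\log\log p+x\Big)\to\exp\Big(-\frac1{\sqrt\pi}e^{-x/2}\Big),\tag{2}$$
$$P\Big(\max_iZ_i\le\sqrt{2\log p-\log\log p+x}\Big)\to\exp\Big(-\frac1{2\sqrt\pi}e^{-x/2}\Big).\tag{3}$$

This contains Lemma 6 of CLX, which assumes $\sum_ir_{i,j}^2\le K$ for every $j$. Here that bound is required only on average over $j$.

## 5 Discussions

The closest competitor to our proof is the normal comparison method. For correlations bounded away from $\pm1$, the two-sided comparison inequality bounds the error in treating the coordinates as independent by a multiple of
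$$\sum_{i<j}|r_{i,j}|\exp\{-u^2/(1+|r_{i,j}|)\}.$$
Treating large and small correlations separately shows that this sum tends to zero. That last step is short, but the $p$-dimensional work lies in the inequality. Its proof differentiates a $p$-dimensional probability along a path of covariance matrices, converts derivatives in the covariances into spatial derivatives, and bounds the resulting integrals over faces of a cube.

In our proof, the product formula for independent events replaces all of this. No separation into large and small correlations is needed either, since one estimate covers every pair $(i,j)$, including $i=j$.

The earlier result closest in form is that of Holst and Janson (1990), whose bound also involves only first and second moments. It rests on the solution of Stein's equation and on a coupling obtained from a correlation inequality. Neither is needed here.

We claim no improvement in rates of convergence. Our error bound is governed by $1-\lambda_{\min}(R)$, whereas the classical bounds are governed by the largest correlation, which can be smaller. The further results of CLX on power, estimated precision matrices and non-Gaussian data are not reproved here.

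## 6 Proof of Main Results

### 6.1 A Technical Lemma

**Lemma 1.** *For each $s\in[0,1)$ there is a constant $C_s$ such that, for all $u\ge1$ and $|\rho|\le s$,*
$$\psi_u(\rho)\le\varepsilon_s(u)\quad\text{and}\quad|\psi_u(\rho)-\psi_u(0)|\le\rho^2\varepsilon_s(u),\qquad\text{where }\ \varepsilon_s(u)=C_su^4e^{-u^2/(1+s)}.$$

**Proof.** With $w=(y^2+z^2)/2$, the density of $(U,V)$ is
$$f_\rho(y,z)=\frac1{2\pi\sqrt{1-\rho^2}}\exp\Big(-\frac{w-\rho yz}{1-\rho^2}\Big).$$
On the region $|y|,|z|>u$ we have $w>u^2\ge1$. Since $|yz|\le w$, the exponent is at most $-w/(1+s)$, and the first two $\rho$-derivatives of $\log f_\rho$ are $O(w)$, with constants depending only on $s$. Thus $f_\rho$ and its first two $\rho$-derivatives are $O(w^2e^{-w/(1+s)})$. Differentiating under the integral and using polar coordinates, we get
$$\psi_u(\rho)+|\psi_u''(\rho)|\le C_s'\int_{u^2}^\infty w^2e^{-w/(1+s)}\,dw\le C_su^4e^{-u^2/(1+s)}.\tag{4}$$
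Replacing $V$ by $-V$ shows that $\psi_u$ is even, so $\psi_u'(0)=0$. Taylor's theorem now gives the second claim. ∎

### 6.2 Proof of Theorem 1

The theorem follows from a bound that holds in every dimension.

**Lemma 2.** *Let $Z\sim N(0,R)$, where $R$ is a $p\times p$ correlation matrix with $\lambda_{\min}(R)\ge1-s$ for some $s\in[0,1)$. Let $u\ge1$ and $\nu=pP(|Z_1|>u)$. Then*
$$\big|P(|Z|_\infty\le u)-e^{-\nu}\big|\le\varepsilon_s(u)\operatorname{tr}(R^2).$$

**Proof.** The matrix $T=(t_{i,j})=R-(1-s)I$ is positive semidefinite with diagonal entries $s$, so $|t_{i,j}|\le s$ for all $i,j$. Take independent vectors $W\sim N(0,T)$ and $\xi,\tilde\xi\sim N(0,I)$, and realize two copies of $Z$ as
$$Z=W+\sqrt{1-s}\,\xi,\qquad\tilde Z=W+\sqrt{1-s}\,\tilde\xi .$$
Put $q_i=P(|Z_i|>u\mid W)$ and $S=\sum_iq_i$, so that $ES=\nu$.

Given $W$, the $2p$ coordinates of $Z$ and $\tilde Z$ are independent. Unconditionally, $Z_i$ and $\tilde Z_j$ are jointly normal with unit variances and correlation $t_{i,j}$, also when $i=j$. Therefore
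$$P(|Z|_\infty\le u)=E\prod_i(1-q_i)\qquad\text{and}\qquad E(q_iq_j)=\psi_u(t_{i,j}).$$
Since $Eq_i\,Eq_j=\psi_u(0)$, Lemma 1 gives
$$E\sum_iq_i^2\le p\,\varepsilon_s(u),\qquad\operatorname{Var}(S)=\sum_{i,j}\{\psi_u(t_{i,j})-\psi_u(0)\}\le\varepsilon_s(u)\operatorname{tr}(R^2).\tag{5}$$

For $a,b\ge0$, Taylor's theorem gives $|e^{-b}-e^{-a}+e^{-a}(b-a)|\le(b-a)^2/2$. First take $(a,b)=(0,q_i)$ and replace the factors $1-q_i$ by $e^{-q_i}$ one at a time, noting that all factors lie in $[0,1]$. Then take $(a,b)=(\nu,S)$ and integrate. The two results are
$$\Big|\prod_i(1-q_i)-e^{-S}\Big|\le\frac12\sum_iq_i^2,\qquad|Ee^{-S}-e^{-\nu}|\le\frac12\operatorname{Var}(S).$$
Together with (5) and $p\le\operatorname{tr}(R^2)$, they prove the lemma. ∎

We now apply Lemma 2 to the vector in (1). In cases (i) and (iii), the eigenvalues of $B$ lie in $[C_0^{-1},C_0]$, and hence so do its diagonal entries. The eigenvalues of $R$ therefore lie in $[C_0^{-2},C_0^2]$. In case (ii) we have $R=I$, and the same holds with $C_0=1$. In every case we may take $s=1-C_0^{-2}$, and $\operatorname{tr}(R^2)\le C_0^4p$.

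Let $u=(2\log p-\log\log p+x)^{1/2}$. By the normal tail formula $P(|Z_1|>u)\sim2\phi(u)/u$, and because $s<1$,
$$\nu\to\frac1{\sqrt\pi}e^{-x/2}\qquad\text{and}\qquad p\,\varepsilon_s(u)=p^{\,1-2/(1+s)+o(1)}\to0.\tag{6}$$
Lemma 2 now yields $P_{H_0}(M_A\le u^2)\to\exp(-\pi^{-1/2}e^{-x/2})$, which is Theorem 1. ∎

### 6.3 Proof of Theorem 2

We show that a small part of $Z$ can be exchanged for white noise. The idea of writing a Gaussian field as a sum of two independent copies, the second of which acts as independent noise at the high points of the first, is taken from Biskup and Louidor (2016).

Keep $u$ as above. Fix $\eta\in(0,1/2)$ with $2(1-2\eta)^2>1+r$, and put $v=(1-2\eta)u$. Take independent vectors $G,H\sim N(0,R)$ and $\xi\sim N(0,I)$, and set
$$Z=\sqrt{1-\eta^2}\,G+\eta H,\qquad Z^*=\sqrt{1-\eta^2}\,G+\eta\xi .$$
Then $Z\sim N(0,R)$. The correlation matrix $R^*=(1-\eta^2)R+\eta^2I$ of $Z^*$ satisfies $\lambda_{\min}(R^*)\ge\eta^2$ and $\operatorname{tr}(R^{*2})\le Kp$. By Lemma 2 and (6) with $s=1-\eta^2$, the limit (2) holds for $Z^*$.

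Let $J=\{i:|G_i|>v\}$, and let $R_J$ be the corresponding principal submatrix of $R$. Outside an event of probability at most $4pe^{-2u^2}=o(1)$, both $|H|_\infty$ and $|\xi|_\infty$ are at most $2u$. In that case $|Z_i|\le u$ and $|Z_i^*|\le u$ for every $i\notin J$. Conditioning on $G$ therefore gives
$$\big|P(|Z|_\infty\le u)-P(|Z^*|_\infty\le u)\big|\le E\,d_J+o(1),\tag{7}$$
where $d_J$ is the total variation distance between $N(0,R_J)$ and $N(0,I_J)$, and $d_\emptyset=0$.

Write the eigenvalues of $R_J$ as $1+\theta_k$, and define $\Delta\ge0$ by
$$\Delta^2=\sum_k\theta_k^2=\sum_{i,j\in J,\ i\ne j}r_{i,j}^2 .$$
If $\Delta\le1/2$, the Kullback–Leibler divergence of $N(0,R_J)$ from $N(0,I_J)$ is
$$\mathrm{KL}=\frac12\sum_k\{\theta_k-\log(1+\theta_k)\}\le\frac{\Delta^2}2,$$
and Pinsker's inequality $d_J\le(\mathrm{KL}/2)^{1/2}$ gives $d_J\le\Delta/2$. Since $d_J\le1$, we have $d_J\le2\Delta$ in all cases. By Lemma 1 and the choice of $\eta$,
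$$E\Delta^2=\sum_{i\ne j}r_{i,j}^2\,\psi_v(r_{i,j})\le Kp\,\varepsilon_r(v)=p^{\,1-2(1-2\eta)^2/(1+r)+o(1)}\to0 .$$
The right side of (7) thus tends to zero, which proves (2).

For (3), note that the proof of (7) applies unchanged to the events $\{\max_iZ_i\le u\}$ and $\{\max_iZ_i^*\le u\}$. It therefore suffices to treat $Z^*$. Repeat the proofs of Lemmas 1 and 2 for $Z^*$, with the absolute values deleted from the definitions of $\psi_u$, $q_i$ and $\nu$. This halves $\nu$, and (4) still holds because the region of integration is smaller.

The only other change is that $\psi_u$ is no longer even. Since $\partial_\rho f_\rho(y,z)=yz\,\phi(y)\phi(z)$ at $\rho=0$, we now have $\psi_u'(0)=\phi(u)^2$. The bound on $\operatorname{Var}(S)$ in (5) thus acquires the extra term
$$\phi(u)^2\sum_{i,j}t_{i,j}\le\phi(u)^2\,p\,(Kp)^{1/2}=O(p^{-1/2}\log p),$$
where we used the Cauchy–Schwarz inequality. This term tends to zero, and (3) follows. ∎

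## References

[1] Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276:2582–2588.

[2] Berman, S.M. (1962). Equally correlated random variables. *Sankhyā Ser. A* 24:155–156.

[3] Berman, S.M. (1964). Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.* 35:502–516.

[4] Biskup, M. and Louidor, O. (2016). Extreme local extrema of two-dimensional discrete Gaussian free field. *Comm. Math. Phys.* 345:271–304.

[5] Cai, T.T., Liu, W. and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. *J. R. Stat. Soc. Ser. B* 76:349–372.

[6] Chernozhukov, V., Chetverikov, D. and Koike, Y. (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. *Ann. Appl. Probab.* 33:2374–2425.

[7] Feng, L., Jiang, T., Li, X. and Liu, B. (2024). Asymptotic independence of the sum and maximum of dependent random variables with applications to high-dimensional tests. *Statist. Sinica* 34. arXiv:2205.01638.

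[8] Hartigan, J.A. (2014). Bounding the maximum of dependent random variables. *Electron. J. Statist.* 8. arXiv:1312.1207.

[9] Holst, L. and Janson, S. (1990). Poisson approximation using the Stein–Chen method and coupling: number of exceedances of Gaussian random variables. *Ann. Probab.* 18:713–723.

[10] Leadbetter, M.R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes.* Springer.

[11] Lopes, M.E. (2022). Central limit theorem and bootstrap approximation in high dimensions: near $1/\sqrt n$ rates via implicit smoothing. *Ann. Statist.* 50:2492–2513.

[12] Shi, H. (2026). A note on the finite-exceedance dependence principle for sum–maximum asymptotic independence. arXiv:2611.03351.

[13] Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41:463–501.
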